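\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof\\for Semi-Implicit Hybrid Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training leads to nonconvex-nonconcave minimax problems in which the maximization variable splits into blocks. For such problems, Kim and Seo introduced the stochastic semi-implicit hybrid gradient method (SSI-HG) and proved an $O(1/K)$ rate under the weak Minty variational inequality (MVI). Their proof rests on a five-term potential that contains an indefinite inner product. We give a self-contained proof of about one page. After a shift of the iterate, a single weighted squared distance satisfies an exact identity. The only error term in this identity is controlled by the triangle inequality, applied to the whole run at once. The proof covers every parameter choice allowed by Kim and Seo, enlarges that range, and gives an explicit constant. A few more lines give their linear rate under the strong MVI.
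\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

Adversarial training fits the parameters $w$ of a model against worst-case perturbations $\delta_1, \ldots, \delta_n$ of its $n$ inputs \citep{madry2018}. It is an instance of the problem
\begin{align} \label{eq:minimax}
\min_w \max_\delta \; f(w) + \phi(w,\delta) - g(\delta), \qquad
\phi(w,\delta) = \sum_{i = 1}^n \phi_i(w,\delta_i), \quad g(\delta) = \sum_{i = 1}^n g_i(\delta_i).
\end{align}
Here $w \in \R^m$ and $\delta_i \in \R^{d_i}$. The functions $f$ and $g_i$ are convex, and the $\phi_i$ are differentiable but need not be convex or concave in either variable.

\citet{kim2022} proposed the stochastic semi-implicit hybrid gradient method (SSI-HG) for \eqref{eq:minimax}. Their main theorem (Theorem 1 of their paper) assumes the weak Minty variational inequality (MVI). It states that the expected squared stationarity residual, averaged over $K$ iterations, is $O(1/K)$.

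However, the proof is considerably more involved than the algorithm. It uses four lemmas and telescopes a potential made of two squared distances, two squared increments, and an inner product. The difficulty is the extrapolation term of SSI-HG, which depends on the previous iterate. This term is estimated three times: in the descent inequality, in the bound on the residual, and in the lower bound on the potential. The resulting coefficients must then be balanced.

In this work, we estimate the extrapolation term only once, after summing over the iterations. Our contributions are as follows.
\begin{itemize}
\item \textbf{A short proof of the $O(1/K)$ rate.} We telescope one weighted squared distance. The potential has no increments and no inner product, and there are no auxiliary constants to choose (Table \ref{table:comp}). We use no lemma or convergence result from earlier work.
\item \textbf{One parameter condition.} The proof requires only that the weak MVI constant be less than the smallest eigenvalue of a $2 \times 2$ matrix. This is strictly weaker than the most general condition of \citet{kim2022}, which is the one in their appendix.
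\item \textbf{The remaining guarantees.} The same argument with geometric weights gives their linear rate under the strong MVI. Their deterministic results are the case $n = 1$.
\end{itemize}

\begin{table}[t]
\caption{Structure of three proofs of an $O(1/K)$ rate under the weak MVI. The second row is the closest in technique to ours. It concerns the deterministic optimistic gradient method (OG) and does not cover SSI-HG.}
\label{table:comp}
\centering
\vspace{0.7em}
\small
\begin{tabular}{l l p{4.3cm} p{4.5cm}}
\toprule
\textbf{Proof} & \textbf{Method} & \textbf{Telescoped Quantity} & \textbf{Extrapolation Term} \\
\midrule
\citet{kim2022} & SSI-HG & Squared distances, squared increments, and an inner product & Three separate estimates, with balanced coefficients \\
\midrule
\citet{cai2023} & OG & Squared distance and squared increment & Two Young inequalities per step, with a tuned constant \\
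\midrule
Ours & SSI-HG & Squared distance & One triangle inequality over the whole run \\
\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORK}

\textbf{Stochastic Primal-Dual Coordinate Methods.} For bilinear $\phi$, SSI-HG is the stochastic primal-dual hybrid gradient method (SPDHG) of \citet{chambolle2018}. The proof of \citet{kim2022} adapts the analysis of SPDHG by \citet{alacaoglu2022}, and it is the only earlier proof of their theorem that we know. From these works we keep the full-dimensional update and the sampling identity \eqref{eq:sampling}. Kim and Seo also use this identity to compute the conditional mean of the extrapolation term, as we do in Lemma \ref{lemma:one-iter}. Gradient extrapolation for convex-concave problems with nonlinear coupling is studied by \citet{hamedani2021} and \citet{hamedani2023}.

\textbf{Methods for the Weak MVI.} The weak MVI is due to \citet{diakonikolas2021}. \citet{bohm2022} and \citet{cai2023} analyze optimistic gradient methods under it, and Theorem 1 of Cai and Zheng is the closest predecessor of our argument. Following \citet{hsieh2019}, they write the forward-reflected-backward method of \citet{malitsky2020} with two sequences. They expand the squared distance along one sequence, and observe that its scaled increments are values of the operator at the other. This viewpoint goes back to the hybrid proximal extragradient method \citep{solodov1999}. Our shifted iterate carries their device over to random block updates. We depart from their proof in the treatment of the error term.

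Two recent works give randomized block methods for the weak MVI. \citet{walwil2025} treat bilinear coupling, using a Lyapunov function found with computer assistance. \citet{nguyen2026} treat finite-sum inclusions, using a shifted distance together with increment and variance terms. Both analyze algorithms other than SSI-HG.

\textbf{Small-Gain Arguments.} Bounding the norm of an entire signal in terms of itself is the small-gain technique of control theory \citep{zames1966}. \citet{nedic2017} apply it, with geometric weights, to distributed optimization. Lemma \ref{lemma:run} is an estimate of this kind. Our observation is that, combined with a difference of squares, it yields exactly the quantity that bounds the residual of SSI-HG.

\section{PRELIMINARIES} \label{sec:prelim}

\textbf{Notations.} We write $z = (w,\delta)$ and $[n] = \{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Stationary points of \eqref{eq:minimax} are the zeros of the set-valued operator
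\begin{align*}
F(w,\delta) =
\begin{bmatrix}
\partial f(w) + \nabla_w \phi(w,\delta) \\
\partial g(\delta) - \nabla_\delta \phi(w,\delta)
\end{bmatrix},
\end{align*}
and the residual at $z$ is $\|F(z)\| = \inf \{ \|v\| : v \in F(z) \}$. For a closed proper convex function $h$ and $\eta > 0$, the point $p = \prox^\eta_h[x]$ minimizes $h(\cdot) + \|\cdot - x\|^2/(2\eta)$. Equivalently, $(x - p)/\eta \in \partial h(p)$.

\textbf{Assumptions.} We work in the setting of \citet{kim2022}.

\begin{assumption} \label{assump:1}
(a) The functions $f, g_1, \ldots, g_n$ are closed proper convex functions. \\
(b) The map $\nabla_w \phi$ is $L_{11}$-Lipschitz in $w$ and $L_{12}$-Lipschitz in $\delta$. The map $\nabla_\delta \phi$ is $L_{12}$-Lipschitz in $w$ and $L_{22}$-Lipschitz in $\delta$.
\end{assumption}

\begin{assumption}[Weak MVI] \label{assump:2}
For some $z^* = (w^*,\delta^*)$ and $\rho \geq 0$,
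\begin{align*}
2 \inner{v}{z - z^*} \geq -\rho \|v\|^2 \qquad \text{for all $z$ and all $v \in F(z)$}.
\end{align*}
\end{assumption}

\begin{assumption}[Strong MVI] \label{assump:3}
For some $z^* = (w^*,\delta^*)$ and $\mu > 0$,
\begin{align*}
2 \inner{v}{z - z^*} \geq \mu \|z - z^*\|^2 \qquad \text{for all $z$ and all $v \in F(z)$}.
\end{align*}
\end{assumption}

\section{SEMI-IMPLICIT HYBRID GRADIENT METHODS REVISITED} \label{sec:main}

\textbf{The Stochastic Method (SSI-HG).} Each iteration of Algorithm \ref{alg:SSI-HG} takes an extrapolated proximal gradient step in $w$, followed by an implicit step in one random block of $\delta$.

\begin{algorithm}[ht]
\caption{\texttt{SSI-HG} \citep{kim2022}}
\label{alg:SSI-HG}
\begin{algorithmic}[1]
\State \textbf{Input:} $(w^{-1},\delta^{-1}) = (w^0,\delta^0)$, step sizes $\sigma, \tau > 0$, and $\theta \in (0,1]$.
\For {$k = 0, 1, 2, \ldots$}
\State $q^k = \nabla_w \phi(w^{k - 1},\delta^{k - 1}) - (n - 1)\{ \nabla_w \phi(w^k,\delta^k) - \nabla_w \phi(w^k,\delta^{k - 1}) \}$
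\State $w^{k + 1} = \prox^{\sigma}_f [w^k - \sigma \nabla_w \phi(w^k,\delta^k) - \theta \sigma \{ \nabla_w \phi(w^k,\delta^k) - q^k \}]$
\State Sample $i_k$ uniformly from $[n]$, independently of the past.
\State For $i = i_k$, solve $\delta^{k + 1}_i = \prox^{\tau}_{g_i} [\delta^k_i + \tau \nabla_{\delta_i} \phi_i(w^{k + 1},\delta^{k + 1}_i)]$. Keep the other blocks.
\EndFor
\end{algorithmic}
\end{algorithm}

The residual is measured at $\hat{z}^k = (w^k,\hat{\delta}^k)$, where the full-dimensional update $\hat{\delta}^k$ solves the implicit equation in every block:
\begin{align} \label{eq:full}
\hat{\delta}^k = \prox^\tau_g [\delta^{k - 1} + \tau \nabla_\delta \phi(w^k,\hat{\delta}^k)].
\end{align}
Thus $\delta^k$ is obtained from $\delta^{k - 1}$ by copying block $i_{k - 1}$ of $\hat{\delta}^k$. If $\tau L_{22} < 1$, the contraction principle shows that \eqref{eq:full} has exactly one solution. For larger $\tau$ we adopt the convention implicit in \citet{kim2022}: a solution exists, and it is selected before $i_{k - 1}$ is drawn.

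Our conditions on the step sizes are stated in terms of one number,
\begin{align} \label{eq:lambda}
\lambda = \lambda_{\min}(H), \qquad
H = \begin{bmatrix}
\sigma - 2 L_{11} \sigma^2 & -\sqrt{n} L_{12} \sigma \tau \\
-\sqrt{n} L_{12} \sigma \tau & \tau
\end{bmatrix}.
\end{align}
Since $\tau > 0$, the matrix $H$ is positive definite exactly when $\det H > 0$. That is,
\begin{align} \label{eq:positive}
\lambda > 0 \iff 2 L_{11} \sigma + n L_{12}^2 \sigma \tau < 1.
\end{align}
The next two theorems are proved in Appendices \ref{append:thm1} and \ref{append:thm2}.

\begin{theorem} \label{thm:1}
Under Assumptions \ref{assump:1} and \ref{assump:2}, run SSI-HG with $\theta = 1$. If $\rho < \lambda$, then for every $K \geq 1$,
\begin{align*}
\frac{1}{K} \sum_{k = 1}^K \E \|F(w^k,\hat{\delta}^k)\|^2 \leq \frac{\sigma^{-1} \|w^0 - w^*\|^2 + n \tau^{-1} \|\delta^0 - \delta^*\|^2}{(\lambda - \rho) K}.
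\end{align*}
\end{theorem}

\begin{theorem} \label{thm:2}
Under Assumptions \ref{assump:1} and \ref{assump:3}, run SSI-HG with
\begin{align*}
\theta = \max\left\{ \frac{1}{1 + \mu \sigma}, \frac{1 + (n - 1) \mu \tau / n}{1 + \mu \tau} \right\}.
\end{align*}
If $\lambda > 0$, then $\E \|w^K - w^*\|^2$ and $\E \|\delta^K - \delta^*\|^2$ are both $O(\theta^K)$.
\end{theorem}

The proof of Theorem \ref{thm:1} runs as follows. Let $e^k = \nabla_w \phi(w^k,\delta^k) - q^k$ be the extrapolation term, and measure the distance to $w^*$ from the shifted point $u^k = w^k - \sigma e^k$. The inner product in the potential of Kim and Seo is the cross term of this squared distance. Going from $u^{k - 1}$ to $w^k$ is a step $-\sigma a^k$, and going on to $u^k$ is a step $-\sigma e^k$. On average, $a^k + e^k$ is the first component of an element of $F(\hat{z}^k)$. Write $\tn{\cdot}$ for the $L^2$ norm over all iterations and outcomes. Apart from the MVI term, the total decrease of $\sigma^{-1} \|u^k - w^*\|^2$ in expectation is
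\begin{align*}
\sigma (\tn{a}^2 - \tn{e}^2) = \sigma S (S - 2 \tn{e}), \qquad S = \tn{a} + \tn{e}.
\end{align*}
The same number $S$ bounds the residual $a^k + e^k$ and the scaled increment $(w^{k - 1} - w^k)/\sigma = a^k + e^{k - 1}$, because a delay does not increase the norm. Lipschitz continuity bounds $\tn{e}$ by the increments of $w$ and $\delta$, and substituting this bound produces the quadratic form of $H$.

The following corollary shows that Theorems \ref{thm:1} and \ref{thm:2} contain those of \citet{kim2022} in the general forms given in their Appendices B.3 and B.4. It is proved in Appendix \ref{append:cor}.

\begin{corollary} \label{cor:KS}
Let $\kappa = \max\{L_{12} (\sigma \tau n)^{1/2}, L_{11} \sigma\}$. \\
(a) The condition $\rho < \lambda$ of Theorem \ref{thm:1} holds whenever
\begin{align} \label{eq:KS}
\kappa < \min\{1/3 - \rho(\sigma^{-1} + 4 L_{11}^2 \sigma), \; 1 - \rho(\tau^{-1} + 12 n L_{12}^2 \tau)\}.
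\end{align}
(b) The condition $\lambda > 0$ of Theorem \ref{thm:2} holds whenever $\kappa \leq 1/3$.
\end{corollary}

The simplified conditions in their main text are special cases of these. With $L = \max\{L_{11},L_{12},L_{22}\}$, their first theorem assumes $\sigma \leq 1/(6L)$ and $\tau \leq 1/(6nL)$, so that $\kappa \leq 1/6$. Its bound on $\rho$ makes both subtracted terms in \eqref{eq:KS} less than $1/6$. Their second theorem assumes $\sigma \leq 1/(3L)$ and $\tau \leq 1/(3nL)$, so that $\kappa \leq 1/3$.

Our range is strictly larger. For example, let $n = 1$ and $L_{11} = L_{12} = L_{22} = L$. Then \eqref{eq:KS} forces $\rho < \sigma(1/3 - L\sigma) \leq 1/(36L)$, whatever the step sizes. In contrast, $\sigma = \tau = 1/(5L)$ gives $\lambda = (4 - \sqrt{2})/(25L) > 1/(10L)$.

\textbf{The Deterministic Method (DSI-HG).} DSI-HG is Algorithm \ref{alg:SSI-HG} with $n = 1$. In this case nothing is random and $\hat{\delta}^k = \delta^k$, so we also recover Corollaries 3 and 4 of \citet{kim2022}.

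\begin{corollary} \label{cor:DSI}
Theorems \ref{thm:1} and \ref{thm:2} hold for DSI-HG with $n = 1$, with $\delta^k$ in place of $\hat{\delta}^k$, and without expectations.
\end{corollary}

\section{A DISCUSSION ON THE SCOPE OF THE PROOF} \label{sec:scope}

\subsection{Theoretical Assumptions}

Once the iterates are defined, smoothness is used only in \eqref{eq:lipschitz}. That line involves only $\nabla_w \phi$, and it needs the constant $L_{12}$ only for changes in a single block. For $\phi(w,\delta) = \sum_i \inner{A_i w}{\delta_i}$, we may therefore take $L_{11} = 0$ and $L_{12} = \max_i \|A_i\|$. Condition \eqref{eq:positive} then becomes the usual one for SPDHG with one uniformly sampled block \citep{chambolle2018}. For $L_{12} = 0$, it becomes the condition $\sigma < 1/(2L_{11})$ of \citet{malitsky2020}.

\subsection{Limitations}

We do not claim that $\rho < \lambda$ is necessary for SSI-HG to converge. Other algorithms are known to tolerate larger $\rho$ \citep{pethick2025}. Like the original analysis, ours assumes exact implicit steps and full gradients in $w$. It does not apply to the minibatch variant that Kim and Seo use in their experiments.

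\section{CONCLUSION}

We reproved the convergence guarantees of SSI-HG and DSI-HG from an identity for a shifted squared distance and one estimate over the whole run. Postponing that estimate until after the summation removes the need for a composite potential. It also reduces the parameter conditions of the $O(1/K)$ theorem to the single inequality $\rho < \lambda$.

\appendix

\section{DEFERRED PROOFS} \label{append:proofs}

\subsection{One-iteration and whole-run results for SSI-HG} \label{append:lemmas}

A reader interested only in Theorem \ref{thm:1} may set $\theta = 1$ throughout. By translating the variables, we assume $z^* = 0$. Write $G = \nabla_w \phi$, and define
\begin{align*}
e^k &= G(w^k,\delta^k) - q^k, & u^k &= w^k - \theta \sigma e^k & &(k \geq 0), \\
a^k &= (u^{k - 1} - w^k)/\sigma, & b^k &= (\delta^{k - 1} - \hat{\delta}^k)/\tau & &(k \geq 1).
\end{align*}
By line 3 of Algorithm \ref{alg:SSI-HG},
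\begin{align} \label{eq:e}
e^k = G(w^k,\delta^{k - 1}) - G(w^{k - 1},\delta^{k - 1}) + n \{ G(w^k,\delta^k) - G(w^k,\delta^{k - 1}) \}.
\end{align}
In particular, $e^0 = 0$ and $u^0 = w^0$.

Let $\E_{k - 1}$ denote the average over $i_{k - 1}$ with the earlier indices held fixed. The vectors $w^k$, $\hat{\delta}^k$, $a^k$, and $b^k$ are determined by those earlier indices. Every random variable below takes finitely many values, so all expectations are finite. Let $r(\delta) = \sum_i r_i(\delta_i)$ be a scalar- or vector-valued function determined by the earlier indices. Since each block is copied from $\hat{\delta}^k$ with probability $1/n$,
\begin{align} \label{eq:sampling}
n \, \E_{k - 1} [ r(\delta^k) - r(\delta^{k - 1}) ] = r(\hat{\delta}^k) - r(\delta^{k - 1}).
\end{align}

\begin{lemma}[One-Iteration Result] \label{lemma:one-iter}
For $k \geq 1$, the vector $v^k = (a^k + \E_{k - 1} e^k, \, b^k)$ belongs to $F(\hat{z}^k)$.
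\end{lemma}
\begin{proof}
Line 4 of Algorithm \ref{alg:SSI-HG} reads $w^k = \prox^\sigma_f [u^{k - 1} - \sigma G(w^{k - 1},\delta^{k - 1})]$. This and \eqref{eq:full} give
\begin{align*}
a^k \in \partial f(w^k) + G(w^{k - 1},\delta^{k - 1}), \qquad b^k \in \partial g(\hat{\delta}^k) - \nabla_\delta \phi(w^k,\hat{\delta}^k).
\end{align*}
By \eqref{eq:e} and \eqref{eq:sampling} with $r = G(w^k,\cdot)$, we have $\E_{k - 1} e^k = G(w^k,\hat{\delta}^k) - G(w^{k - 1},\delta^{k - 1})$. Add this to the first inclusion.
\end{proof}

Fix $K \geq 1$. For a sequence of random vectors or scalars $x = (x^1,\ldots,x^K)$, define the $L^2$ norm
\begin{align*}
\tn{x} = \Big( \sum_{k = 1}^K \theta^{1 - k} \, \E \|x^k\|^2 \Big)^{1/2}.
\end{align*}

\begin{lemma}[Whole-Run Result] \label{lemma:run}
With $S = \tn{a} + \tn{e}$,
\begin{align*}
\sigma (\tn{a}^2 - \tn{e}^2) + \tau \tn{b}^2 \geq \lambda (S^2 + \tn{b}^2).
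\end{align*}
\end{lemma}
\begin{proof}
We have $w^{k - 1} - w^k = \sigma (a^k + \theta e^{k - 1})$ and $\|\delta^k - \delta^{k - 1}\| = \tau \|b^k_{i_{k - 1}}\|$. Hence \eqref{eq:e} and Assumption \ref{assump:1} give
\begin{align} \label{eq:lipschitz}
\|e^k\| \leq L_{11} \sigma ( \|a^k\| + \theta \|e^{k - 1}\| ) + n L_{12} \tau \|b^k_{i_{k - 1}}\|.
\end{align}
The delayed sequence $(\theta e^{k - 1})_{k = 1}^K$ has norm at most $\tn{e}$, because $e^0 = 0$ and $\theta^{1 - k} \theta^2 \leq \theta^{1 - (k - 1)}$. Also, $\E_{k - 1} \|b^k_{i_{k - 1}}\|^2 = \|b^k\|^2 / n$. The triangle inequality for $\tn{\cdot}$ therefore turns \eqref{eq:lipschitz} into
\begin{align*}
\tn{e} \leq L_{11} \sigma S + \sqrt{n} L_{12} \tau \tn{b}.
\end{align*}
Consequently,
\begin{align*}
\sigma (\tn{a}^2 - \tn{e}^2) + \tau \tn{b}^2
&= \sigma S (S - 2 \tn{e}) + \tau \tn{b}^2 \\
&\geq (\sigma - 2 L_{11} \sigma^2) S^2 - 2 \sqrt{n} L_{12} \sigma \tau S \tn{b} + \tau \tn{b}^2.
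\end{align*}
The last line is the quadratic form of the matrix $H$ in \eqref{eq:lambda} at $(S, \tn{b})$, so it is at least $\lambda (S^2 + \tn{b}^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}} \label{append:thm1}

\begin{proof}
Here $\theta = 1$. Squaring $u^{k - 1} = w^k + \sigma a^k$, $u^k = w^k - \sigma e^k$, and $\delta^{k - 1} = \hat{\delta}^k + \tau b^k$ gives
\begin{align}
\sigma^{-1} (\|u^{k - 1}\|^2 - \|u^k\|^2) &= 2 \inner{a^k + e^k}{w^k} + \sigma (\|a^k\|^2 - \|e^k\|^2), \label{eq:square-w} \\
\tau^{-1} (\|\delta^{k - 1}\|^2 - \|\hat{\delta}^k\|^2) &= 2 \inner{b^k}{\hat{\delta}^k} + \tau \|b^k\|^2. \label{eq:square-d}
\end{align}
Let $V_k = \sigma^{-1} \|u^k\|^2 + n \tau^{-1} \|\delta^k\|^2$. Add \eqref{eq:square-w} and \eqref{eq:square-d}, apply $\E_{k - 1}$, and use \eqref{eq:sampling} with $r = \|\cdot\|^2$. The result is the identity
\begin{align*}
V_{k - 1} - \E_{k - 1} V_k = 2 \inner{v^k}{\hat{z}^k} + \sigma (\|a^k\|^2 - \E_{k - 1} \|e^k\|^2) + \tau \|b^k\|^2.
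\end{align*}
By Lemma \ref{lemma:one-iter} and Assumption \ref{assump:2}, $2 \inner{v^k}{\hat{z}^k} \geq -\rho \|v^k\|^2$. Take expectations, sum over $k = 1, \ldots, K$, and use $V_K \geq 0$ and Lemma \ref{lemma:run} to get
\begin{align*}
V_0 \geq -\rho \tn{v}^2 + \lambda (S^2 + \tn{b}^2).
\end{align*}
Jensen's inequality and the triangle inequality give $\tn{v}^2 \leq \tn{a + e}^2 + \tn{b}^2 \leq S^2 + \tn{b}^2$. Since $\lambda > \rho \geq 0$, it follows that
\begin{align*}
\sum_{k = 1}^K \E \|F(\hat{z}^k)\|^2 \leq \tn{v}^2 \leq \frac{V_0}{\lambda - \rho}.
\end{align*}
As $u^0 = w^0$, this is the claimed bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}} \label{append:thm2}

\begin{proof}
Now $u^k = w^k - \theta \sigma e^k$, and the expansion \eqref{eq:square-w} becomes
\begin{align*}
\sigma^{-1} (\|u^{k - 1}\|^2 - \theta^{-1} \|u^k\|^2)
&= 2 \inner{a^k + e^k}{w^k} + \sigma (\|a^k\|^2 - \theta \|e^k\|^2) - \frac{\theta^{-1} - 1}{\sigma} \|w^k\|^2 \\
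&\geq 2 \inner{a^k + e^k}{w^k} + \sigma (\|a^k\|^2 - \|e^k\|^2) - \mu \|w^k\|^2,
\end{align*}
because $1/(1 + \mu \sigma) \leq \theta \leq 1$. Put $c = n \theta (1 + \mu \tau)$. The other lower bound on $\theta$ says that $c - (n - 1)(1 + \mu \tau) \geq 1$. By \eqref{eq:sampling}, $n \E_{k - 1} \|\delta^k\|^2 = \|\hat{\delta}^k\|^2 + (n - 1) \|\delta^{k - 1}\|^2$. Using also \eqref{eq:square-d}, which holds for every $\theta$, we get
\begin{align*}
c \tau^{-1} (\|\delta^{k - 1}\|^2 - \theta^{-1} \E_{k - 1} \|\delta^k\|^2)
&\geq \tau^{-1} \{ \|\delta^{k - 1}\|^2 - (1 + \mu \tau) \|\hat{\delta}^k\|^2 \} \\
&= 2 \inner{b^k}{\hat{\delta}^k} + \tau \|b^k\|^2 - \mu \|\hat{\delta}^k\|^2.
\end{align*}
Let $W_k = \sigma^{-1} \|u^k\|^2 + c \tau^{-1} \|\delta^k\|^2$. Add the two displays and apply $\E_{k - 1}$. Lemma \ref{lemma:one-iter} and Assumption \ref{assump:3} give $2 \inner{v^k}{\hat{z}^k} \geq \mu \|\hat{z}^k\|^2$, so
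\begin{align*}
W_{k - 1} - \theta^{-1} \E_{k - 1} W_k \geq \sigma (\|a^k\|^2 - \E_{k - 1} \|e^k\|^2) + \tau \|b^k\|^2.
\end{align*}
Multiply by $\theta^{1 - k}$, take expectations, and sum over $k = 1, \ldots, K$. By Lemma \ref{lemma:run} and $\lambda > 0$,
\begin{align*}
W_0 - \theta^{-K} \E W_K \geq \lambda S^2 \geq \lambda \theta^{1 - K} \E \|e^K\|^2.
\end{align*}
Thus $\E \|u^K\|^2$, $\E \|\delta^K\|^2$, and $\E \|e^K\|^2$ are all $O(\theta^K)$. So is $\E \|w^K\|^2$, since $w^K = u^K + \theta \sigma e^K$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:KS}} \label{append:cor}

\begin{proof}
(a) For real $s$ and $t$, we have $2 \sqrt{n} L_{12} \sigma \tau |st| \leq 2 \kappa \sqrt{\sigma \tau} |st| \leq \kappa (\sigma s^2 + \tau t^2)$. Together with $L_{11} \sigma \leq \kappa$, this shows that the quadratic form of $H$ at $(s,t)$ is at least $\sigma (1 - 3\kappa) s^2 + \tau (1 - \kappa) t^2$. Hence
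\begin{align*}
\lambda \geq \min\{ \sigma (1 - 3\kappa), \; \tau (1 - \kappa) \}.
\end{align*}
Condition \eqref{eq:KS} implies $3 \rho < \sigma (1 - 3\kappa)$ and $\rho < \tau (1 - \kappa)$, so $\rho < \lambda$.

(b) We have $2 L_{11} \sigma + n L_{12}^2 \sigma \tau \leq 2\kappa + \kappa^2 \leq 7/9$, so $\lambda > 0$ by \eqref{eq:positive}.
\end{proof}

\end{document}
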